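\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\lova}{Lov\'asz }
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Price of Convexity for Submodular Priors on Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric submodular function $F$ measures the complexity of a vector of $\rb^p$ by the sum of its values on the constant sets of the vector. The usual convex surrogate, the \lova extension of $F$, can lose a power of $p$ in estimation error and can miss the constant sets however small the noise. We determine how much of this is due to convexity. For estimation, we build from $F$ a second submodular function, its square root, whose \lova extension satisfies the oracle inequality of the combinatorial penalty, with leading constant one and in polynomial time. It is within a factor $O(\log p)$ of the best estimator for every $F$. For graphs, hypergraphs and other priors under which single elements have bounded cost, it attains the minimax rate $k\log(ep/k)$, in denoising and in regression with Gaussian design. For exact recovery of the constant sets, convexity costs a factor of order $p$. The smallest separation that any seminorm can handle is $(1+o(1))\sigma p\sqrt{\log p}$, and it is reached by the cut in the complete graph.
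\end{abstract}

\section{Introduction}

Many signals are simple because they take few distinct values on well-shaped regions. Bach~\cite{bach} proposed to describe good regions by a symmetric submodular function $F$ on $V=\{1,\dots,p\}$, and to regularize by its \lova extension $f$. This covers total variations, their robust versions, and penalties for clustering. He observed that $f$ depends on the order of the values, and that a penalty on the constant sets, such as
\begin{equation}
\Psi(w)=\sum_{\alpha\in\rb}F(\{w=\alpha\}),
\end{equation}
would be more natural but does not give a tractable convex problem. He also showed that $f$ may fail to recover the constant sets even for orthogonal designs.

For cuts, $\Psi$ is the Potts penalty, whose minimization is NP-hard~\cite{bvz}, and the statistical gap between $f$ and $\Psi$ is now known to be large. For signals with $k$ jumps on a chain, the Potts estimator has risk of order $\sigma^2k\log(ep/k)$. The total variation has worst-case risk at least of order $\sigma^2\sqrt{kp}/\log^5p$, whatever the tuning~\cite{fanguan}, and it needs of order $\sqrt{kp}$ Gaussian measurements~\cite{caixu}. In this paper, we ask whether another convex penalty can do for $\Psi$ what the $\ell_1$-norm does for the size of the support.

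Our contributions are as follows:
\begin{itemize}
\item[$-$] In Section~\ref{sec:root}, we define the square root $G$ of $F$ by adding the noisy cuts of~\cite{bach} over all scales. We give examples in Section~\ref{sec:examples} and polynomial-time algorithms in Section~\ref{sec:algo}.
\item[$-$] In Section~\ref{sec:estimation}, we prove a sharp oracle inequality in terms of $\Psi$ for the \lova extension of $G$. It needs no condition on the sizes of the constant sets or on the order of their values. It comes with a guarantee for each level set separately, and it extends to regression.
\item[$-$] In Section~\ref{sec:exact}, we find the threshold for exact recovery over all seminorms, including its constant. We also show that no convex penalty can combine exact recovery with a small worst-case risk.
\end{itemize}

\paragraph{Earlier work.}
The closest published guarantees concern cuts and non-convex methods. They use $\alpha$-expansion, for denoising~\cite{fanguan} and for regression~\cite{xufan}. On the chain, the total variation has fast rates when jumps are well spaced~\cite{glcs,genzel}, and Haar thresholding gives $\sigma^2k\log^2p$~\cite{dj}. Pointwise analyses of graph total variations appear in~\cite{cg,zhang}, and convex relaxations of penalties on supports in~\cite{ob}. The failure of the fused Lasso on staircases is studied in~\cite{bach,qianjia}. Lower bounds valid for all convex penalties were obtained, for other questions, in~\cite{bellec,cm}.

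\paragraph{Notation.}
We write $1_A$ for the indicator vector of $A\subset V$, and $w(A)=w^\top1_A$. The sets $\{w>\alpha\}$ are the \emph{level sets} of $w$, and the non-empty sets $\{w=\alpha\}$ are its \emph{constant sets}. The distance between two sets is $|A\Delta B|$. For vectors, $\|\cdot\|$ and $\dist$ are Euclidean. We write $a\lesssim b$ when $a$ is at most a universal constant times $b$, and we assume $p\geq2$.

\section{Background on Submodular Functions}
\label{sec:review}

The facts on submodular functions below can be found in~\cite{fujishige,tutorial}.

\textbf{Symmetric functions.}
A function $H$ is submodular if $H(A)+H(B)\geq H(A\cup B)+H(A\cap B)$ for all $A,B$. If it is also non-negative, then it is \emph{subadditive}: $H(A\cup B)\leq H(A)+H(B)$. Sums and partial minimization preserve submodularity. Throughout, $F$ is submodular, $F(\varnothing)=0$ and $F(V\backslash A)=F(A)$, so that $F\geq0$.

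\textbf{Bases and subgradients.}
For submodular $H$ with $H(\varnothing)=0$, the base polyhedron $B(H)$ consists of the vectors $s$ with $s(A)\leq H(A)$ for all $A$ and equality on the ground set. A set on which equality holds is \emph{tight}. The \lova extension $h$ is the support function of $B(H)$. Its subdifferential $\partial h(w)$ consists of the bases for which all level sets of $w$ are tight. If $H$ is symmetric, $h$ is a seminorm that vanishes at $1_V$. If $s$ is the point of minimum norm of $B(H)$, all sets $\{s<\alpha\}$ and $\{s\leq\alpha\}$ are tight.

\textbf{Traces.}
The trace of $A$ on $S$ is $A\cap S$. The VC dimension of a family is the largest size of a set on which it has all possible traces. By the Sauer--Shelah lemma, the number of traces of a family of dimension at most $d$ on at most $N$ points is at most
\begin{equation}
\label{eq:sauer}
y^de^{N/y}\qquad\mbox{for every }y\geq1.
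\end{equation}

\section{The Square Root of a Submodular Function}
\label{sec:root}

\textbf{Definition.}
With $L=\lceil\log_2p\rceil$, the \emph{square root} of $F$ is
\begin{equation}
\label{eq:G}
G=\sum_{\ell=0}^LG_\ell,\qquad G_\ell(A)=\min_{B\subset V}\big\{2^{-\ell}|A\Delta B|+2^\ell F(B)\big\}.
\end{equation}
Since $|A\Delta B|$ is a cut on two copies of $V$, the function $G$ is submodular. It is symmetric and $G(\varnothing)=0$. We denote its \lova extension by $g$. Taking $B\in\{\varnothing,A\}$ gives $G(A)\leq4\sqrt{|A|F(A)}$, hence the name. When $F$ is a cut, each $G_\ell$ is a noisy cut of~\cite{bach}. The sum is the $K$-method of interpolation~\cite{bl}, with exponent $1/2$, between the $\ell_1$-norm and $f$.

\textbf{Normalization.}
Risk bounds in terms of $\Psi$ require a unit for $F$. Let $\mathcal F(r)=\{A:F(A)\leq r\}$. We call $F$ \emph{normalized} if $F(A)\geq1$ for $A\notin\{\varnothing,V\}$ and at least one of the following holds:
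\begin{itemize}
\item[(V)] For all $r\geq0$, the family $\mathcal F(r)$ has VC dimension at most $1+r$.
\item[(D)] For all $r\geq0$ and $\delta>0$, a subfamily of $\mathcal F(r)$ whose pairwise distances lie in $(\delta,4\delta]$ has at most $e^{1+r}$ members.
\end{itemize}
Both conditions are inherited by larger functions. Any $F$ that is positive on non-trivial sets, as assumed in~\cite{bach}, has a normalized multiple. Moreover, the multiple that we need is, up to a constant, no larger than the one any estimator needs (all proofs are in the appendices):

\begin{proposition}[Normalization is necessary]
\label{prop:necessary}
Let $z=w^\ast+\sigma\eps$ with $\eps$ standard Gaussian. If some estimator $\tilde w(z)$ satisfies $\E\|\tilde w-w^\ast\|^2\leq\sigma^2(1+\Gamma\,\Psi(w^\ast))$ for all $w^\ast$, then $1280\,\Gamma F$ is normalized.
\end{proposition}

\textbf{A substitute for decomposability.}
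The next proposition is the main structural property of $G$. Removing a subset from $A$ costs a multiscale penalty similar to $G$, up to a modular term. The norm of that term depends neither on $|A|$ nor on the number of scales.

\begin{proposition}[Removing a subset]
\label{prop:remove}
Let $A\subset V$. There exist $u\in\rb_+^A$ with $\|u\|^2\leq32F(A)$ and, for $0\leq\ell\leq L$, a set $Z_\ell\subset A$ and a non-negative subadditive function $J_\ell$ on the subsets of $A\backslash Z_\ell$, with
\[
J_\ell(\varnothing)=0,\qquad F(X\cup Z_\ell)\leq J_\ell(X)+2F(A),
\]
such that for all $C\subset A$,
\[
G(A\backslash C)-G(A)\geq\tfrac12R(C)-u(C),
\]
where $R=\sum_{\ell=0}^LR_\ell$ and $R_\ell(C)=\min_{X\subset A\backslash Z_\ell}\{2^{-\ell}|C\Delta X|+2^\ell J_\ell(X)\}$.
\end{proposition}

\section{Examples of Normalized Functions}
\label{sec:examples}

\textbf{Cuts.}
Consider edge weights that dominate a convex combination of spanning trees. Examples are unit weights on a connected graph, and effective resistances. Then $F=4\,\mathrm{cut}$ is normalized, and $\Psi(w)$ is eight times the weight of the edges across which $w$ jumps.

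To check (V), suppose that $\mathcal F(r)$ has all traces on $S$, and draw $A\in\mathcal F(r)$ whose trace is uniform. A depth-first walk on a spanning tree $T$ uses each edge at most twice (a device also used in~\cite{dfs}). Between consecutive first visits to $S$, it crosses the cut with probability at least $1/2$. Thus $\E\,\mathrm{cut}_T(A)\geq(|S|-1)/4$, and averaging over $T$ gives $r\geq|S|-1$. Bounds of this kind go back to~\cite{kleinberg}.

For effective resistances, $\sum_iF(\{i\})=8(p-1)$. Hence, on every connected graph, at least half of the elements satisfy $F(\{i\})\leq16$.

\textbf{Hypergraphs and noisy cuts.}
For a connected hypergraph with hyperedges of size at most $q$, the number of cut hyperedges times $4(q-1)$ is normalized, as is seen by replacing each hyperedge by a path. The noisy cut $\min_B\{\mathrm{cut}(B)+\eta|A\Delta B|\}$ of the chain is at least $\min\{1,\eta/2\}\,\mathrm{cut}(A)$, so it is normalized after multiplication by $4\max\{1,2/\eta\}$.

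\textbf{Functions of cardinality.}
The function $F(A)=2\min\{|A|,|V\backslash A|\}$ satisfies (V). Its square root is proportional to $F$, and $g(w)$ is proportional to $\min_\alpha\|w-\alpha1_V\|_1$. The Lasso with an intercept is thus a fixed point of the construction.

\textbf{Code lengths.}
If $\sum_Ae^{-F(A)}\leq e$, then $|\mathcal F(r)|\leq e^{1+r}$ and (D) holds.

\section{Algorithms}
\label{sec:algo}

For a vector $v$, minimizing $G(A)-v(A)$ is a joint minimization over $A$ and the $L+1$ sets $B$ in Eq.~(\ref{eq:G}). This is one submodular function minimization on $(L+2)p$ elements, and it only requires values of $F$. The proximal operator of $g$ is obtained from $O(p)$ such problems by the decomposition algorithm~\cite{tutorial}, and can then be used in proximal gradient methods. When $F$ is the cut in a graph with $m$ edges, each problem is a minimum cut with $O(p\log p)$ nodes and $O((p+m)\log p)$ edges.

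\section{Estimation Properties}
\label{sec:estimation}

We first observe $z=w^\ast+\sigma\eps$, where $\E e^{a^\top\eps}\leq e^{\|a\|^2/2}$ for all $a\in\rb^p$. The components of $\eps$ need not be independent.

\begin{theorem}[Oracle inequality]
\label{theo:oracle}
There are universal constants $\kappa$ and $K$ such that the following holds. Let $F$ be normalized, $\tau\geq1$ and $\lambda=\kappa\sqrt\tau$. Let $\hat w$ minimize $\frac12\|w-z\|^2+\sigma\lambda g(w)$. Then, for every $w^\ast\in\rb^p$,
\begin{equation}
\label{eq:oracle}
\E\|\hat w-w^\ast\|^2\leq\inf_{w\in\rb^p}\Big\{\|w-w^\ast\|^2+K\sigma^2\tau\big(1+\Psi(w)+pe^{-\tau}\big)\Big\}.
\end{equation}
For every non-empty $A\subset V$, with $I_A=[\min_{i\in A}w_i^\ast,\max_{i\in A}w_i^\ast]$,
\begin{equation}
\label{eq:local}
\E\sum_{i\in A}\dist(\hat w_i,I_A)^2\leq K\sigma^2\tau\big(1+F(A)+|A|e^{-\tau}\big).
\end{equation}
For every $w\in\rb^p$,
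\begin{equation}
\label{eq:subdiff}
\E\,\dist(\eps,\lambda\partial g(w))^2\leq K\tau\big(1+\Psi(w)+pe^{-\tau}\big).
\end{equation}
\end{theorem}

The theorem has three consequences:
\begin{itemize}
\item[--] \emph{Minimax rate.} On $\{\Psi\leq k\}$ with $1\leq k\leq p$, the choice $\tau=\log(ep/k)$ gives risk $\lesssim\sigma^2k\log(ep/k)$. Suppose that half of the elements satisfy $F(\{i\})\leq d$, and that $k\geq2d$. By subadditivity, $\{\Psi\leq k\}$ contains all $\lfloor k/2d\rfloor$-sparse vectors supported on these elements. Under Gaussian noise, the minimax risk for $j$-sparse vectors of $\rb^q$ is of order $\sigma^2j\log(eq/j)$~\cite{bm}. Thus no estimator does better than order $\sigma^2(k/d)\log(ep/k)$, and $\hat w$ is optimal up to a constant when $d$ is bounded. With effective resistances, this holds on every connected graph with a universal constant.

\item[--] \emph{Arbitrary functions.} Suppose that some estimator, tractable or not, has risk at most $\sigma^2(1+\Gamma\Psi(w^\ast))$ under Gaussian noise. By Prop.~\ref{prop:necessary}, the square root of $1280\,\Gamma F$ with $\tau=\log(ep)$ has risk $\lesssim\sigma^2\log(ep)(1+\Gamma\Psi(w^\ast))$. This requires no further assumption on $F$.

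\item[--] \emph{Level sets.} Suppose that $w^\ast$ has no value in $(\alpha-\nu/2,\alpha+\nu/2)$, and let $B=\{w^\ast>\alpha\}$. Take $\tau=\log(ep)$ and apply Eq.~(\ref{eq:local}) to $B$ and to its complement. This gives
\[
\E\,\big|\{\hat w>\alpha\}\,\Delta\,B\big|\lesssim\sigma^2\nu^{-2}(1+F(B))\log(ep),
\]
however complex the other level sets are. In particular, staircases are allowed.
\end{itemize}

Eq.~(\ref{eq:subdiff}) bounds the quantity that governs Gaussian linear inverse problems~\cite{crpw,oh}, and lets us go beyond orthogonal designs.

\begin{theorem}[Regression]
\label{theo:regression}
There is a universal constant $K'$ such that the following holds. Let $F$ be normalized, $\Psi(w^\ast)\leq k$ with $1\leq k\leq p$, $\tau=\log(ep/k)$ and $\lambda=\kappa\sqrt\tau$. Let $y=Xw^\ast+\sigma\eps$, where all entries of $X\in\rb^{n\times p}$ and $\eps\in\rb^n$ are independent standard Gaussians. Let $t>0$ and $n\geq K'(k\tau+t)$. With probability at least $1-3e^{-t}$:\\[.1cm]
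(i) if $\sigma>0$, every minimizer $\hat w$ of $\frac12\|y-Xw\|^2+4\sigma\lambda\sqrt n\,g(w)$ satisfies
\[
\|\hat w-w^\ast\|^2\leq K'\sigma^2\,\frac{k\log(ep/k)+t}{n};
\]
(ii) if $\sigma=0$, then $w^\ast$ is the unique minimizer of $g$ subject to $Xw=y$.
\end{theorem}

For the chain, any given signal with $k$ jumps is thus recovered from $O(k\log(ep/k))$ measurements. The bound for the total variation is $O(k\log^2p)$, and it needs well-spaced jumps~\cite{genzel}.

\section{Exact Recovery of Constant Sets}
\label{sec:exact}

Theorem~\ref{theo:oracle} does not say that $\hat w$ has the same constant sets as $w^\ast$. We now show that a convex penalty can only guarantee this at a high cost. Let $z=w^\ast+\sigma\eps$ with $\eps$ standard Gaussian, and let $\hat w$ minimize $\frac12\|w-z\|^2+\Omega(w)$. The penalty $\Omega$ includes its regularization parameter and does not depend on $z$. We say that $w^\ast$ is \emph{recovered} if $\hat w$ and $w^\ast$ have the same constant sets, and that it is \emph{$\nu$-separated} if its distinct values differ by at least $\nu$.

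\begin{theorem}[Threshold for exact recovery]
\label{theo:exact}
Fix $\delta\in(0,1)$. Let $\Omega$ be closed, proper and convex, and let $\nu>0$. Assume that each $\nu$-separated vector with $w_1^\ast\geq\dots\geq w_p^\ast$ is recovered with probability at least $\delta$. Then, as $p\to\infty$, uniformly in $\Omega$ and $\nu$:\\[.1cm]
(i) one of these vectors satisfies $\E\|\hat w-w^\ast\|^2\geq(\frac14-o(1))\,\sigma^2p^3\log p$;\\[.1cm]
(ii) if $\Omega$ is a seminorm with $\Omega(1_V)=0$, then $\nu\geq(1-o(1))\,\sigma p\sqrt{\log p}$.\\[.1cm]
Conversely, for some $\nu=(1+o(1))\sigma p\sqrt{\log p}$, a multiple of the \lova extension of $A\mapsto|A|\cdot|V\backslash A|$ recovers each $\nu$-separated vector, ordered or not, with probability $1-o(1)$.
\end{theorem}

We make three comments:
\begin{itemize}
\item[--] Sorting $z$ and cutting at the gaps larger than $\nu/2$ succeeds with high probability when $\nu\geq8\sigma\sqrt{\log p}$. The best seminorm therefore loses a factor of order $p$.
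\item[--] The lower bound holds even if the order of the components is known. It applies to chains, grids and all graphs with a Hamiltonian path. No choice of weights or hidden variables improves on the complete graph, which ignores the structure. The dependence on $p$ that~\cite{bach} found unsatisfactory for this function is thus unavoidable with a fixed seminorm.\footnote{The exponent displayed at the end of Section 6 of~\cite{bach} has $p$ in its denominator. Substituting the stated values of $\eta_j$ and $\lambda$ in Theorem 1 of~\cite{bach} gives $p^2$, which agrees with our result.}
\item[--] By (i), exact recovery by any convex penalty, at any finite separation, forces a worst-case risk far above the risk $\sigma^2p$ of returning $z$.
\end{itemize}

\section{Conclusion}

Submodular priors on constant sets can be used at the statistical rate of the combinatorial penalty by a convex program, provided that one takes the \lova extension of the square root of the prior. Exact recovery of the constant sets by a seminorm, in contrast, needs a separation of order $p$ times larger than what sorting needs. We have not optimized the constants of Theorem~\ref{theo:oracle}. We also leave open whether the remaining factor $\log p$ can be removed for functions whose singletons are expensive.

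\appendix

\section{Proof of Proposition~\ref{prop:necessary}}

\begin{proof}
Replacing $F$ by $\Gamma F$ and rescaling, assume $\Gamma=\sigma=1$. Let $A$ be non-trivial. On the plane spanned by $1_A$ and $1_V$, we have $\Psi\leq2F(A)$, and the minimax risk is $2$. Hence $F(A)\geq1/2$.

Now take $N\geq3$ sets of $\mathcal F(r)$ with pairwise distances in $(\delta,4\delta]$. One of them is non-trivial, so $r\geq1/2$. Consider the signals $a1_A$, where $a^2=(\log N)/(8\delta)$. Their pairwise Kullback--Leibler divergences are at most $\frac14\log N$. By Fano's inequality, every test has average error at least $\frac34-\frac{\log2}{\log3}>\frac1{10}$. When the signal closest to $\tilde w$ is the wrong one, $\|\tilde w-w^\ast\|^2\geq a^2\delta/4$. Therefore $(\log N)/320\leq1+2r\leq4r$, which gives (D) for $1280F$.
\end{proof}

\section{Proof of Proposition~\ref{prop:remove}}

\begin{proof}
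For $X\subset A$, let $H(X)=F(A\backslash X)-F(A)$. This function is submodular, vanishes at $\varnothing$, and is minimized at $A$. Let $-\mu$ be the point of minimum norm of $B(H)$, so that $\mu(A)=F(A)$. The set $P=\{\mu\geq0\}$ is tight, so $-\mu(P)=H(P)\geq H(A)=-\mu(A)$. This forces $P=A$, that is, $\mu\geq0$.

The function $J=H+\mu$ is non-negative and submodular, and it vanishes on the level sets of $\mu$. Since $V\backslash X=(A\backslash X)\cup(V\backslash A)$, we have $F(X)\leq F(A\backslash X)+F(A)\leq J(X)+2F(A)$. Thus
\[
Z_\ell=\{\mu>4^{-\ell}/2\},\qquad J_\ell(X)=J(X\cup Z_\ell)
\]
have the stated properties.

Fix $\ell$ and $C$, and write $Z=Z_\ell$. Let $D$ attain the minimum that defines $G_\ell(A\backslash C)$. Put $Y=A\backslash D$ and $X=Y\backslash Z$, and use $D'=D\cup(A\backslash Z)$ as a candidate for $G_\ell(A)$. We have
\[
|D\Delta(A\backslash C)|=|D\backslash A|+|Y\Delta C|,\qquad|D'\Delta A|=|D\backslash A|+|Y\cap Z|.
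\]
Submodularity applied to $D$ and $A\backslash Z$ gives
\[
F(D)-F(D')\geq H(X\cup Z)-H(Z)=J_\ell(X)-\mu(X).
\]
Hence
\[
G_\ell(A\backslash C)-G_\ell(A)\geq2^{-\ell}\big(|Y\Delta C|-|Y\cap Z|\big)+2^\ell\big(J_\ell(X)-\mu(X)\big).
\]
Let $d=|X\Delta(C\backslash Z)|=|X\Delta C|-|C\cap Z|$. Counting inside and outside $Z$ gives $|Y\Delta C|-|Y\cap Z|\geq d-|C\cap Z|$. The definition of $Z$ gives $\mu(X)\leq\mu(C\backslash Z)+4^{-\ell}d/2$. Therefore
\[
G_\ell(A\backslash C)-G_\ell(A)\geq\tfrac122^{-\ell}|X\Delta C|+2^\ell J_\ell(X)-u^\ell(C)\geq\tfrac12R_\ell(C)-u^\ell(C),
\]
where $u_i^\ell=\frac322^{-\ell}$ for $i\in Z_\ell$, and $u_i^\ell=2^\ell\mu_i$ otherwise.

Finally, $i\in Z_\ell$ if and only if $2^{-\ell}<\sqrt{2\mu_i}$. Summing two geometric series, $u_i=\sum_\ell u_i^\ell\leq3\sqrt{2\mu_i}+\sqrt{2\mu_i}$. Thus $\|u\|^2\leq32\mu(A)=32F(A)$.
\end{proof}

\section{Proof of Theorem~\ref{theo:oracle}}

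We take $\sigma=1$. In the three lemmas below, we fix a non-empty set $A$ and use the objects of Prop.~\ref{prop:remove}. We write
\[
n=|A|,\qquad r=\lceil1+2F(A)+ne^{-\tau}\rceil,\qquad\mathcal C_\ell(t)=\{X\subset A\backslash Z_\ell:J_\ell(X)\leq t\}.
\]
A $\delta$-net of a family is a subfamily within distance $\delta$ of all its members. In the first lemma, it is essential that $r$ is multiplied by $\log(2m/\delta)$ and not by $\log(2n/\delta)$. Under (V), this comes from the subadditivity of $J_\ell$.

\begin{lemma}[Local entropy]
\label{lemma:entropy}
For $t\geq0$ and $0<\delta\leq m\leq n$, the family $\{X\in\mathcal C_\ell(t):|X|\leq2m\}$ has a $\delta$-net $\mathcal N$ with
\[
\log|\mathcal N|\lesssim r\log(2m/\delta)+t\log(2n/\delta).
\]
\end{lemma}

\begin{proof}
The sets $X\cup Z_\ell$ belong to $\mathcal F(t+2F(A))$ and lie within distance $2m$ of $Z_\ell$. Under (D), those lying in a ball of radius $2\delta'$ have a $\delta'$-net of size at most $e^{r+t}$: take a maximal subfamily with distances larger than $\delta'$. Iterating $\lceil\log_2(2m/\delta)\rceil$ times proves the lemma.

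Now assume (V). Then $\mathcal C_\ell(t')$ has VC dimension at most $r+t'$ for all $t'\geq0$.

\emph{Counting small traces.} Fix integers $k\geq1$ and $Q\geq2$. Let $\Phi(N)$ be the logarithm of the largest number of traces of size at most $k$ that $\mathcal C_\ell(t)$ has on a set of at most $N$ points. By Eq.~(\ref{eq:sauer}) with $y=Q^2$,
\[
\Phi(kQ)\leq2(r+t)\log Q+k/Q.
\]
Consider a $q$-tuple of such traces on a set of at most $kq^2$ points. Its union $U$ has at most $kq$ elements and, by subadditivity, is a trace of $\mathcal C_\ell(qt)$. Each member of the tuple is also a trace on $U$. We count tuples by choosing $U$ first, using Eq.~(\ref{eq:sauer}) with $y=q^2$:
\[
q\,\Phi(kq^2)\leq2(r+qt)\log q+k+q\,\Phi(kq).
\]
Apply this with $q_i=Q^{2^i}$ for $0\leq i<j$, where $j\geq0$ is the first index with $kq_j\geq N$. We have $q_j\leq\max\{Q,(N/k)^2\}$, $\sum_{i<j}\log q_i\leq\log q_j$, $\sum_i1/q_i\leq2/Q$ and $\sum_i(\log q_i)/q_i\lesssim1$. Therefore
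\begin{equation}
\label{eq:traces}
\Phi(N)-3k/Q\lesssim(r+t)\log Q+t\log_+(N/k).
\end{equation}

\emph{Sampling.} We conclude by the argument of~\cite{dudley}. Let $\mathcal N$ be a maximal subfamily with pairwise distances larger than $\delta$. It is a $\delta$-net. Let $h=\log|\mathcal N|$; we may assume $h\geq2$. Put each point of $A$ in a set $S$ independently with probability $\pi=\min\{1,3h/\delta\}$. Then:
\begin{itemize}
\item[--] two members of $\mathcal N$ share a trace on $S$ with probability at most $e^{2h}e^{-3h}\leq e^{-2}$;
\item[--] $|S|>4\pi n$ with probability at most $1/4$;
\item[--] more than half of the members have a trace larger than $16\pi m$ with probability at most $1/4$.
\end{itemize}
The last two bounds follow from Markov's inequality. Some $S$ avoids all three events, so $h-\log2\leq\Phi(N)$ for $k=\lceil48hm/\delta\rceil$ and $N=12hn/\delta$. With $Q=\lceil600m/\delta\rceil$, we have $3k/Q\leq h/4$. Eq.~(\ref{eq:traces}) then gives $h\lesssim(r+t)\log(2m/\delta)+t\log(n/m)$, as claimed.
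\end{proof}

\begin{lemma}[Chaining]
\label{lemma:chaining}
Let $W_m=\max\{\eps(C)-\frac\lambda2R(C):C\subset A,\ |C|\leq m\}$, which is non-negative. If $\kappa$ is a large enough universal constant and $r<n$, then $\E W_m^2\lesssim mr$ for $r\leq m\leq n$.
\end{lemma}

\begin{proof}
Let $\beta=\log(en/r)$ and $\rho=r/\beta$, so that $1<\beta\leq\min\{2\tau,p\}$. Let $s$ be the least integer with $4^s\rho\geq m$. Then $1\leq s\leq L$ and $2^s\leq2\sqrt{m\beta/r}$.

For $0\leq\ell<s$ and integers $j\geq1$, let $\mathcal N_{\ell,j}$ be the net of Lemma~\ref{lemma:entropy} for $t=j\rho$ and $\delta=4^\ell\rho$. Let $\mathcal N_{s,j}=\{\varnothing\}$. Since $\log(2n/\rho)\leq2\beta$,
\[
\log|\mathcal N_{\ell,j}|\lesssim r(s-\ell+j).
\]
For $\ell<s$, let $\theta_\ell=2^{-\ell}\sqrt\beta$ and
\[
\zeta_\ell=\log_+\sum_{j,j'\geq1}\frac{2^{-j-j'}}{|\mathcal N_{\ell,j}||\mathcal N_{\ell+1,j'}|}\sum_{Y\in\mathcal N_{\ell,j}}\sum_{Y'\in\mathcal N_{\ell+1,j'}}e^{\theta_\ell[\eps(Y)-\eps(Y')]-\theta_\ell^2|Y\Delta Y'|/2}.
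\]
The sum has expectation at most one, so $\Pb(\zeta_\ell>x)\leq e^{-x}$ and $\E\zeta_\ell^2\leq2$.

Fix $C$ with $|C|\leq m$. For $\ell<s$, let $X_\ell$ attain $R_\ell(C)$, and let $j_\ell=1+\lfloor2^{-\ell}R_\ell(C)/\rho\rfloor$. Comparing $X_\ell$ with $\varnothing$ gives $|X_\ell\Delta C|\leq m$, so $|X_\ell|\leq2m$. Moreover, $J_\ell(X_\ell)\leq j_\ell\rho$ and $|X_\ell\Delta C|\leq4^\ell\rho j_\ell$. Hence some $Y_\ell\in\mathcal N_{\ell,j_\ell}$ satisfies
\[
|Y_\ell\Delta C|\leq2\cdot4^\ell\rho j_\ell.
\]
This also holds for $\ell=s$, with $Y_s=\varnothing$ and $j_s=1$. Keeping a single term in the definition of $\zeta_\ell$, we get
\begin{align*}
\eps(Y_\ell)-\eps(Y_{\ell+1})&\lesssim\theta_\ell|Y_\ell\Delta Y_{\ell+1}|+\theta_\ell^{-1}\big[r(s-\ell+j_\ell+j_{\ell+1})+\zeta_\ell\big]\\
&\lesssim2^\ell\beta^{-1/2}\big[r(s-\ell+j_\ell+j_{\ell+1})+\zeta_\ell\big].
\end{align*}
For the finest scale, let $T=\sum_{i\in A}(|\eps_i|-2\sqrt\beta)_+$. Then
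\[
\eps(C)-\eps(Y_0)\leq2\sqrt\beta\,|C\Delta Y_0|+T\leq4\beta^{-1/2}rj_0+T.
\]
For $\ell<s$, we have $2^\ell\beta^{-1/2}rj_\ell\leq2^\ell\beta^{-1/2}r+\sqrt\beta R_\ell(C)$. Summing over the scales and using the bound on $2^s$,
\[
\eps(C)\lesssim\sqrt\beta\,R(C)+\sqrt{mr}\,\Big(1+\sum_{\ell<s}2^{\ell-s}\zeta_\ell\Big)+T.
\]
Since $\beta\leq2\tau$, the first term is absorbed by $\frac\lambda2R(C)$ when $\kappa$ is large enough. The other terms do not depend on $C$. The tail bound $\Pb(|\eps_i|>x)\leq2e^{-x^2/2}$ gives
\begin{equation}
\label{eq:tail}
\E(|\eps_i|-2\sqrt\beta)_+^2\leq4e^{-2\beta}.
\end{equation}
By Minkowski's inequality, $(\E T^2)^{1/2}\leq2ne^{-\beta}\leq r\leq\sqrt{mr}$, and the lemma follows.
\end{proof}

\begin{lemma}[From level sets to norms]
\label{lemma:key}
There is a random variable $\xi_A=\xi_A(\eps)$ with $\E\xi_A^2\lesssim\tau r$ such that $\|x\|\leq\xi_A$ for every $x\in\rb_+^A$ that satisfies
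\begin{equation}
\label{eq:levels}
x(C)\leq\eps(C)+\lambda[G(A)-G(A\backslash C)]\quad\mbox{for all }C=\{x>\alpha\},\ \alpha>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $|\eps|_{(1)}\geq\dots\geq|\eps|_{(n)}$ be the sorted absolute values of $\eps$ on $A$. We first find $\gamma\in\rb_+^n$ with $W_m\leq\gamma_1+\dots+\gamma_m$ for all $m$, and $\E\|\gamma\|^2\lesssim\tau r$. If $r\geq n$, take $\gamma_i=|\eps|_{(i)}$. Otherwise, take
\[
\gamma_i=|\eps|_{(i)}1_{i\leq r}+\frac2i\,W_{\min\{2i,n\}}1_{i>r/2}.
\]
The first term suffices when $m\leq r$. When $m>r$, there are at least $m/2$ indices in $(m/2,m]$, and each has $\gamma_i\geq2W_m/m$. With $\beta=\log(en/r)$, Eq.~(\ref{eq:tail}) and Lemma~\ref{lemma:chaining} give
\[
\E\|\gamma\|^2\lesssim r\beta+ne^{-2\beta}+\sum_{r/2<i\leq n}\frac ri\lesssim r\beta\lesssim\tau r.
\]
By Prop.~\ref{prop:remove}, Eq.~(\ref{eq:levels}) implies $x(C)\leq\gamma_1+\dots+\gamma_{|C|}+\lambda u(C)$. Let $x_{(i)}$ be the components of $x$ in decreasing order. Integrating over $\alpha$,
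\[
\|x\|^2=\int_0^\infty x(\{x>\alpha\})\,d\alpha\leq\sum_i\gamma_ix_{(i)}+\lambda u^\top x\leq(\|\gamma\|+\lambda\|u\|)\|x\|.
\]
We take $\xi_A=\|\gamma\|+\lambda\|u\|$.
\end{proof}

We can now prove the theorem.

\begin{proof}
\emph{Eq.~(\ref{eq:local}).} The vector $s=(z-\hat w)/\lambda$ belongs to $\partial g(\hat w)$. Let $a=\max_{i\in A}w_i^\ast$ and $x=(\hat w_A-a)_+$. For $\alpha>0$, the set $C=\{x>\alpha\}$ equals $U\cap A$, where $U=\{\hat w>a+\alpha\}$ is tight. By submodularity and symmetry,
\[
s(C)\geq G(U)-G(U\backslash A)\geq G((V\backslash A)\cup C)-G(V\backslash A)=G(A\backslash C)-G(A).
\]
Since $x(C)\leq\eps(C)-\lambda s(C)$, Eq.~(\ref{eq:levels}) holds. As $g$ is even, the same argument applies to $-z$. Thus, for every $w^\ast$,
\begin{equation}
\label{eq:pathwise}
\sum_{i\in A}\dist(\hat w_i,I_A)^2\leq\xi_A(\eps)^2+\xi_A(-\eps)^2,
\end{equation}
and we take expectations.

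\emph{Eq.~(\ref{eq:subdiff}).} Let $A_1,\dots,A_m$ be the constant sets of $w$. Since $F\geq1$ on non-trivial sets, $m\leq1+\Psi(w)$. Fix $\eps$, take $w^\ast=tw$ with $t>0$, and let $h=\hat w-tw$. By Eq.~(\ref{eq:pathwise}),
\[
\|h\|^2\leq\sum_{j=1}^m\big[\xi_{A_j}(\eps)^2+\xi_{A_j}(-\eps)^2\big],
\]
which does not depend on $t$. For large $t$, every level set of $w$ is therefore a level set of $\hat w$, so that $\partial g(\hat w)\subset\partial g(w)$. Then $\eps-h=z-\hat w\in\lambda\partial g(w)$, and $\dist(\eps,\lambda\partial g(w))\leq\|h\|$. We again take expectations.

\emph{Eq.~(\ref{eq:oracle}).} This step is standard. Let $w^\ast$ and $w$ be arbitrary, and let $v\in\lambda\partial g(w)$. Monotonicity of the subdifferential gives $(z-\hat w-v)^\top(\hat w-w)\geq0$, that is,
\[
\|\hat w-w^\ast\|^2+\|\hat w-w\|^2-\|w-w^\ast\|^2\leq2(\eps-v)^\top(\hat w-w).
\]
Hence $\|\hat w-w^\ast\|^2\leq\|w-w^\ast\|^2+\|\eps-v\|^2$. We minimize over $v$ and use Eq.~(\ref{eq:subdiff}).
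\end{proof}

\section{Proof of Theorem~\ref{theo:regression}}

We use Gordon's inequality~\cite{gordon,crpw}. For a closed subset $T$ of the unit sphere and a standard Gaussian vector $v$, with probability at least $1-e^{-t}$,
\[
\min_{h\in T}\|Xh\|\geq\sqrt{n-1}-\E\max_{h\in T}v^\top h-\sqrt{2t}.
\]

\begin{proof}
Let $\mathcal S=\lambda\partial g(w^\ast)$ and $\phi(h)=\max_{s\in\mathcal S}s^\top h$, so that $\phi(h)\leq\lambda[g(w^\ast+h)-g(w^\ast)]$. For all $v$ and $h$,
\begin{equation}
\label{eq:phi}
v^\top h\leq\phi(h)+\dist(v,\mathcal S)\|h\|.
\end{equation}
Let $D=\sqrt{3Kk\tau}+\sqrt{2t}$, and let $v$ be standard Gaussian. By Eq.~(\ref{eq:subdiff}), $\E\,\dist(v,\mathcal S)\leq\sqrt{3Kk\tau}$. Gaussian concentration gives $\dist(v,\mathcal S)\leq D$ with probability at least $1-e^{-t}$. Jensen's inequality gives $\dist(0,\mathcal S)\leq D$, so that $-\phi(h)\leq D\|h\|$.

Let $T=\{h:\|h\|=1,\ \phi(h)\leq D\}$. By Eq.~(\ref{eq:phi}), $\E\max_{h\in T}v^\top h\leq2D$. For $K'$ large enough, Gordon's inequality gives $\|Xh\|\geq\sqrt n/2$ on $T$, with probability at least $1-e^{-t}$. This proves (ii), because $g(w^\ast+h)\leq g(w^\ast)$ implies $\phi(h)\leq0$.

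For (i), the vector $v=X^\top\eps/\|\eps\|$ is standard Gaussian. Outside a further event of probability $2e^{-t}$, we have $\dist(v,\mathcal S)\leq D$ and $\|\eps\|\leq2\sqrt n$. Let $h=\hat w-w^\ast$. Comparing the objective at $\hat w$ and at $w^\ast$,
\[
\tfrac12\|Xh\|^2\leq\sigma\|\eps\|v^\top h-4\sigma\sqrt n\,\phi(h)\leq2\sigma\sqrt nD\|h\|-\sigma(4\sqrt n-\|\eps\|)\phi(h).
\]
The left side is non-negative, so $\phi(h)\leq D\|h\|$, and $h$ is a non-negative multiple of a point of $T$. Therefore $\frac n8\|h\|^2\leq6\sigma\sqrt nD\|h\|$, and $\|h\|\leq48\sigma D/\sqrt n$.
\end{proof}

\section{Proof of Theorem~\ref{theo:exact}}

We take $\sigma=1$ and write $\hat w=P(z)$. As a proximal operator, $P$ is $1$-Lipschitz. The idea is that a Lipschitz map that closes small gaps must also shrink large ones, and that these shrinkages add up along a staircase.

Constants in $O(\cdot)$ depend only on $\delta$. We use the following consequence of the Gaussian Poincar\'e inequality and Chebyshev's inequality:
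\begin{itemize}
\item[$(\ast)$] A $\sqrt2$-Lipschitz function of $\eps$ that vanishes with probability at least $\delta/2$ has expectation $O(1)$.
\end{itemize}

\begin{proof}
Let $a=\sqrt{2\log p-6\log\log p}-1$ and $N=\max\{\nu,\sqrt2(a+1)\}$. For $M\subset\{1,\dots,p-1\}$, let $w^M$ be the orthogonal projection of $(-Ni)_{i\in V}$ on the space $\{w:w_k=w_{k+1}\mbox{ for }k\in M\}$. It is non-increasing and $\nu$-separated. Let
\[
b^M=w^M-\E P(w^M+\eps).
\]

\emph{Step 1: $b_k^M-b_{k+1}^M\geq-O(1)$ for all $M$ and $k$.} If $i$ and $j$ lie in the same constant set of $w^M$, then $(\ast)$ gives $b_i^M-b_j^M=O(1)$. This covers $k\in M$.

For $k\notin M$, let $A$ and $A'$ be the constant sets that contain $k$ and $k+1$, and let $v=1_A/|A|-1_{A'}/|A'|$. Then $w^M=w^{M\cup\{k\}}+tv$ with $t>0$, and $v^\top w^M=t\|v\|^2$. Since $P$ is $1$-Lipschitz,
\[
v^\top P(w^M+\eps)\leq v^\top P(w^{M\cup\{k\}}+\eps)+v^\top w^M.
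\]
The first term on the right has expectation $O(1)$ by $(\ast)$. Thus $v^\top b^M\geq-O(1)$. The claim follows because $b_k^M-b_{k+1}^M=v^\top b^M+O(1)$.

\emph{Step 2: most pairs tolerate a large gap.} Call $k\in M$ \emph{isolated} if $k\pm1\notin M$. Let $v_k=(1_{\{k\}}-1_{\{k+1\}})/\sqrt2$. For isolated $k$, the events $I_k=\{a\leq v_k^\top\eps\leq a+1\}$ are independent, with a common probability $\pi\gtrsim(\log p)^3/p$.

Let $\mathcal R$ be the event that $w^M$ is recovered. Call an isolated $k$ \emph{good} for $M$ if $\Pb(\mathcal R\,|\,I_k)\geq\delta/2$, and \emph{bad} otherwise. If there are $m$ bad indices, the covariance of $1_{\mathcal R}$ with $\sum_{k\ \mathrm{bad}}1_{I_k}$ is at most $-m\pi\delta/2$. By the Cauchy--Schwarz inequality, it is at least $-\sqrt{m\pi}/2$. Hence $m\leq1/(\pi\delta^2)$.

Let $k$ be good, and let $\eps'=\eps-(v_k^\top\eps)v_k$. For some $t\in[a,a+1]$, the variable $v_k^\top P(w^M+\eps'+tv_k)$ vanishes with probability at least $\delta/2$. By $(\ast)$, its expectation is $O(1)$. Since $w^{M\backslash\{k\}}=w^M+(N/\sqrt2)v_k$, the Lipschitz property gives
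\[
\E\,v_k^\top P(w^{M\backslash\{k\}}+\eps)\leq O(1)+\E\big|N/\sqrt2+v_k^\top\eps-t\big|\leq N/\sqrt2-a+O(1).
\]
In other words,
\begin{equation}
\label{eq:shrink}
b_k^{M\backslash\{k\}}-b_{k+1}^{M\backslash\{k\}}\geq\sqrt2a-O(1).
\end{equation}

\emph{Step 3: averaging.} Put each index in $M$ independently with probability $q=1/\log p$. Let $\gamma_k$ be the probability that $k\notin M$ and $k$ is good for $M\cup\{k\}$. Then $\gamma_k=\frac{1-q}q\,\Pb(k\in M\mbox{ is good for }M)$, so that
\[
\sum_k\gamma_k\geq\frac{1-q}q\Big[(p-1)q(1-q)^2-\frac1{\pi\delta^2}\Big]=p-o(p).
\]
By Step 1 and Eq.~(\ref{eq:shrink}), the average $\bar b$ of $b^M$ satisfies $\bar b_k-\bar b_{k+1}\geq\sqrt2a\gamma_k-O(1)$.

Let $B=\{1,\dots,\lfloor p/2\rfloor\}$ and $c=1_B/|B|-1_{V\backslash B}/|V\backslash B|$. The partial sums $\omega_k=c_1+\dots+c_k$ lie in $[0,1]$ and add up to $p/2$. Since $\sum_k(1-\gamma_k)=o(p)$,
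\[
c^\top\bar b=\sum_k\omega_k(\bar b_k-\bar b_{k+1})\geq\sqrt2a\big(p/2-o(p)\big)-O(p)=(1-o(1))\,p\sqrt{\log p}.
\]
The same lower bound holds for $c^\top b^M$ for some $M$. The risk at $w^M$ is at least $\|b^M\|^2\geq(c^\top b^M)^2/\|c\|^2$, and $\|c\|^2=(4+o(1))/p$. This proves (i).

\emph{Step 4: seminorms.} For every $z$, the vector $s=z-P(z)$ is a subgradient of $\Omega$ at $P(z)$. Thus $s^\top w\leq\Omega(w)$ for all $w$, with equality at $P(z)$, and $s(V)=0$. Taking $w=c$ and averaging gives $\Omega(c)\geq c^\top\bar b$.

Now let $w^\ast=\nu1_B$. When it is recovered, $P(z)=\alpha c+\alpha'1_V$ with $\alpha\neq0$. Then $c^\top s=\sign(\alpha)\Omega(c)$, and $|c^\top z|=|\alpha|\|c\|^2+\Omega(c)\geq\Omega(c)$. This happens with probability at least $\delta$, and $c^\top z$ is Gaussian with mean $\nu$ and variance $\|c\|^2$. Hence $\nu\geq\Omega(c)-O(1)$, which proves (ii).

\emph{Step 5: converse.} We use the usual dual certificate (compare Lemma 1 of~\cite{bach}). Let
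\[
\Omega(w)=\lambda\sum_{i<j}|w_i-w_j|,\qquad\lambda^2=\log p+\log\log p,\qquad\nu=\lambda p+4\sqrt{\log p}.
\]
For $i$ in the constant set $A$ of $w^\ast$, define $\hat w_i=z(A)/|A|-\lambda\sum_j\sign(w_i^\ast-w_j^\ast)$. With probability $1-o(1)$, we have $\|\eps\|_\infty<2\sqrt{\log p}$. The values of $\hat w$ on consecutive constant sets then differ by at least $\nu-2\|\eps\|_\infty-\lambda p>0$, so $\hat w$ has the same constant sets and order as $w^\ast$.

Moreover, $z_i-\hat w_i=\lambda\sum_js_{ij}$, where $s_{ij}=\sign(w_i^\ast-w_j^\ast)$ for $j\notin A$, and $s_{ij}=(\eps_i-\eps_j)/(\lambda|A|)$ for $j\in A$. The array $s$ is antisymmetric, so $\hat w$ is optimal as soon as all $|s_{ij}|\leq1$. By the union bound, this fails with probability at most
\[
p\max_{m\geq2}\,(m-1)e^{-\lambda^2m^2/4}=pe^{-\lambda^2}=1/\log p.
\]
\end{proof}

\end{document}
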